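\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Draw}{\mathsf{Draw}}

\title{Sharp Asymptotics for the Average Error of\\
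Adaptive Inner-Product Queries to a Quantized Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized vector is often queried many times, with later queries depending on
earlier answers. Lin, Mirrokni, and Woodruff showed that a single dithered stage
with $b$ bits per coordinate answers a fixed unit inner-product query with
mean-squared error $O(4^{-b}/d)$~\cite{LMW}. We determine how the best possible
error changes under adaptive queries. A worst-case unit vector in $\R^d$ is
encoded once, at $b$ bits per coordinate. An adversary then asks $k$ unit
queries in $R$ rounds; it knows the vector and sees the answers, but not the
message or the scheme's randomness. With $n=\min\{k,d\}$, the minimax
mean-squared error, averaged over the queries, is
\[
    (1+o(1))\,\frac{R\,(1-n^{-1/R})}{d\,(4^b-1)}
\]
for every fixed $b>0$ as $n\to\infty$, uniformly in $R$. The minimum is over all
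encoders and decoders, with no limit on time or memory. Thus a bounded number
$R$ of rounds multiplies the optimal fixed-query error by $R$, and full
adaptivity multiplies it by $\ln n$. The same factor governs the average error
of adaptive linear queries about a Gaussian mean.
\end{abstract}

\section{Introduction}

An inner-product quantizer turns a vector $x\in\Sph^{d-1}$ into a message of
$bd$ bits, from which a decoder later estimates $\langle y,x\rangle$ for queries
$y$ that the encoder never saw. As usual, randomness shared by the two parties
is free. Schemes of this kind are used for vector search, distributed mean
estimation, and attention caches \cite{RaBitQ,EDEN,Turbo}.

For a query fixed in advance, the problem is well understood. Feng et
al.~\cite{Feng} obtained mean-squared error $O(4^{-b}/d)$ from two randomized
Hadamard stages. Lin, Mirrokni, and Woodruff~\cite{LMW} did so with one stage,
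by giving the coordinates pairwise-independent dithers. At a fixed rate $b$, the
smallest error attainable by any scheme is asymptotic to $1/(d(4^b-1))$
\cite{BBK}.

The factor $1/d$ in these bounds comes from the independence of the query and
the quantization error, and feedback destroys this independence. Suppose a
decoder always answers with $\langle y,\widehat x\rangle$ for one reconstruction
$\widehat x$. A first round of $d$ queries reveals $\widehat x$. A second round
can then point along $\widehat x-x$, and the factor $1/d$ is lost. A decoder can
defend itself by adding noise, holding information back, and remembering what
it has been asked. It is natural to ask whether such defenses can restore the
fixed-query accuracy.

We show that they cannot, and we find the asymptotically exact loss in average
squared error for every number of rounds. Each of the first few rounds costs one
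more multiple of the fixed-query error. The loss then levels off at
$\ln\min\{k,d\}$, however many rounds follow.

\subsection{Related work}

\paragraph{Fixed queries.}
The guarantees in \cite{EDEN,RaBitQ,Turbo,Feng,LMW} concern inputs and queries
that do not depend on the quantizer's randomness. Balasubramanian, Bhandari, and
Kasiviswanathan~\cite{BBK} proved that the constant $1/(4^b-1)$ is optimal for
arbitrary decoders. This corresponds to the case $R=1$ of our theorem, which we
do not claim as new.

\paragraph{Adaptive data analysis.}
Reusing one sample for adaptive queries has been studied since \cite{DFH,BNS},
with lower bounds based on fingerprinting \cite{SU,LT}. For Gaussian statistics
of variance $\sigma^2$, adding independent noise gives squared error
$O(\sqrt k\,\sigma^2)$ on every query \cite{RZ}. Wang, Lei, and
Fienberg~\cite{WLF} proved a matching bound on the largest per-query error, for
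mechanisms that declare the law of their added noise to the adversary. Recent
work treats query matrices of small factorization norm \cite{NT} and the optimal
sample complexity of statistical queries \cite{GLL}. Those bounds hide
polylogarithmic factors, so they do not resolve the factor determined here.

\paragraph{Robust sketching.}
Adaptive queries break linear sketches for norm estimation \cite{HW,CS}.
Gribelyuk et al.~\cite{GLW} showed that a streaming algorithm can nevertheless
be robust in polylogarithmic space, by learning from the queries on which it
errs. Our decoder also keeps correcting a running estimate along the query
directions. We know of no earlier bound showing that adaptivity increases the
inner-product error of every quantizer when the decoder sees the queries in full
and has unlimited memory.

\paragraph{Tools from other work.}
Our encoders are known: one uses rejection sampling from shared samples, in the
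spirit of \cite{HJMR}, and the other uses dithering with random step sizes
\cite{Wilson,AT}. The decoder splits a Gaussian observation into independent
parts, as in data fission \cite{Fission}. Its analysis draws on the potentials
of online regression \cite{AW} and matrix multiplicative weights \cite{TRW}. The
lower bound uses a case of the Blaschke--Petkantschin formula \cite{SW} and
integration by parts in the manner of Stein~\cite{Stein}. Our reduction from
general encoders follows known arguments on Gaussian side information \cite{EM}
and on random projections of a posterior distribution \cite{DF,RP}.

\paragraph{Relation to Lin et al.}
We keep the worst-case input, the shared randomness, and the second-moment
criterion of \cite{LMW}, and we drop the assumption that queries are fixed. We
use none of its estimates. The new ingredients are an attack through nested
random subspaces, a Fisher-information inequality that analyzes it, and a matrix
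equation that tells the decoder how much to reveal in each direction.

\subsection{Our result}

A \emph{rate-$b$ scheme} has an encoder, which maps $x\in\Sph^{d-1}$ to
$\lfloor bd\rfloor$ bits, and an interactive decoder, which receives this
message. Both may use shared and private randomness. An \emph{adversary} submits
unit vectors $y_1,\dots,y_k$ in at most $R$ batches. The decoder returns a real
answer $a_i$ to every query in a batch before the next batch is chosen.

The adversary may be randomized and may choose the batch sizes adaptively. Its
strategy may depend on $x$, just as a fixed-query guarantee covers the worst
pair $(x,y)$. It sees the answers, but neither the message nor the scheme's
randomness. The scheme knows $d,k,R$, and only the message length is charged.
Define
\[
    \Err_b(d,k,R)=\inf_{\text{scheme}}\ \sup_{x,\ \text{adversary}}\
    \frac1k\sum_{i=1}^k\E\bigl(a_i-\langle y_i,x\rangle\bigr)^2 .
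\]
We call the averaged quantity the \emph{average error}. Throughout,
\[
    n=\min\{k,d\},\qquad \Gamma(n,R)=R\,(1-n^{-1/R}).
\]

\begin{theorem}[Main theorem]\label{thm:main}
Fix $b>0$. As $n\to\infty$,
\begin{equation}\label{eq:main}
    \Err_b(d,k,R)=(1+o(1))\,\frac{\Gamma(n,R)}{d\,(4^b-1)} .
\end{equation}
The $o(1)$ term may depend on $b$. It is uniform over all $d,k$ with
$\min\{k,d\}=n$ and all $1\le R\le k$.
\end{theorem}

We have $\Gamma(n,R)\sim R$ when $R=o(\ln n)$. In this range it is optimal to
split the decoder's information into $R$ independent parts and spend one per
round. We have $\Gamma(n,R)\sim\ln n$ when $R/\ln n\to\infty$. In particular,
for fully adaptive queries,
\[
    \Err_b(d,k,k)=(1+o(1))\,\frac{\ln\min\{k,d\}}{d\,(4^b-1)} .
\]
Hence no constant number of extra bits per coordinate restores the fixed-query
accuracy. On the other hand, $\frac12\log_2\ln n+O(1)$ extra bits per coordinate
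do restore it on average, even with a dithered scalar encoder
(Corollary~\ref{cor:dither}). Corollary~\ref{cor:gaussian} gives the counterpart
of \eqref{eq:main} for a Gaussian observation.

The lower bound also applies to the largest per-query mean-squared error. The
upper bound concerns only the average. We do not claim that the decoder is
unbiased, fast, or small in memory.

\subsection{Technical overview}

The formula is easiest to understand when the decoder observes
$z\sim\cN(x,\sigma^2I)$, so that it holds precision $\sigma^{-2}$ in every
direction. Suppose it answers a basis of a subspace with squared error $D$ per
query. The adversary now knows the error vector. It passes to a random subspace
that contains this vector and whose dimension is smaller by a factor $\rho$.
There the old answers have squared error $\rho D$ per direction. Returning to
$D$ takes fresh precision $(1-1/\rho)/D$. The adversary can do this $R$ times if
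$\rho^R=n$, which suggests $D\ge\sigma^2\Gamma(n,R)$.

To prove this for arbitrary decoders, we compute the decoder's posterior. A
round with error vector $v$ that removes $m$ dimensions restricts the posterior
density to an affine subspace and multiplies it by $\norm v^m$. The logarithm of
this factor has positive Laplacian. The logarithm of the whole density has
nonpositive Laplacian on average. Comparing the two bounds the sum of the terms
$\E[m/\norm v^2]$ in terms of Fisher information.

A quantizer's posterior can have infinite Fisher information. The adversary
therefore works in a random projection of dimension $o(d)$ and perturbs its copy
of $x$ with fresh noise in every round. After this smoothing, the Fisher
information per coordinate is at most $4^b+o(1)$. A preliminary restriction,
which needs no queries, uses up the unit contributed by the prior and leaves
$4^b-1$.

For the upper bound, the encoder simulates the Gaussian observation. The decoder
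keeps an estimate $c$ and a weight matrix $G$, and we track the potential
$(c-x)^\top G(c-x)$. In each round it multiplies its error by a contraction
$e^{-Z}$, at a cost in precision proportional to $I-e^{-Z}$. The difficulty is
that the matrices of different rounds do not commute. If $Y$ is the sum of
$yy^\top$ over the current batch, we choose $Z$ to solve
\[
    e^ZGe^Z=\exp(\log G+Z)+Y .
\]
An inequality of Ando and a fixed-point argument give a solution $Z\succeq0$.
With it the potential telescopes, and the matrices $Z$ add up inside $\log G$,
whose growth is controlled by a trace.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm
of a matrix. Information is measured in nats, and all strategies are Borel
measurable. Since $s\mapsto1-e^{-s}$ is concave and vanishes at $0$, the
function $\Gamma(n,R)$ increases with $R$, and
\begin{equation}\label{eq:Gamma-range}
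    \tfrac12\le\Gamma(n,R)\le\ln n\qquad(n\ge2).
\end{equation}

\subsection{Matrix inequalities}

The symbol $\preceq$ denotes the semidefinite order on real symmetric matrices.
The square root is monotone in this order, the map $S\mapsto\tr e^S$ is convex,
and the Golden--Thompson inequality states that $\tr e^{S+T}\le\tr(e^Se^T)$; see
\cite{Bhatia}.

Ando~\cite{Ando} proved that $S\succeq T$ implies
$(e^{S/2}e^Te^{S/2})^{1/2}\preceq e^S$. Take $S=-\log G$ and $T=-\log G-Z$, and
invert both sides. This gives
\begin{equation}\label{eq:ando}
    \bigl(G^{1/2}\exp(\log G+Z)\,G^{1/2}\bigr)^{1/2}\succeq G
    \qquad(G\succ0,\ Z\succeq0).
\end{equation}

\subsection{Fisher information after Gaussian smoothing}

Let $u$ be a bounded random vector in $\R^m$, let $g\sim\cN(0,I_m)$ be
independent of it, and let $p$ be the density of $\xi=u+\sqrt t\,g$. We call
such a density \emph{$t$-smoothed}. It is positive, and it decays rapidly along
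with all its derivatives. Differentiation under the integral gives
\begin{equation}\label{eq:score}
    -\nabla\ln p(\xi)=\frac{\E[g\mid\xi]}{\sqrt t},
    \qquad
    H(\xi):=-\nabla^2\ln p(\xi)=\frac It-\frac{\Cov(u\mid\xi)}{t^2}.
\end{equation}
Thus $H$ is bounded and $H\preceq I/t$. The Fisher information of $p$ is
\begin{equation}\label{eq:fisher}
    \J(p):=\int\frac{\norm{\nabla p}^2}{p}
    =\E\tr H(\xi)=\frac1t\,\E\norm[\big]{\E[g\mid\xi]}^2\le\frac mt .
\end{equation}

\section{The quantizer and its error analysis}

We first reduce the problem to a Gaussian observation. We then construct a
decoder for that observation.

\subsection{Encoders with Gaussian error}

\begin{lemma}[Gaussian encoders]\label{lem:encoder}
In each case below there is a rate-$b$ encoder from whose message, together with
the shared randomness, the decoder obtains a failure symbol or a vector $z$. For
all $x\in\Sph^{d-1}$ and all Borel sets $E$,
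\[
    \Pr[\text{no failure and }z\in E]\le\theta\,\Pr[\cN(x,\sigma^2I)\in E].
\]
\begin{enumerate}
\item For fixed $b>0$ and $d\to\infty$, one can take
$\sigma^2=(1+o(1))/(d(4^b-1))$ and $\theta=1+o(1)$, with failure probability
$o(1/d)$ uniformly in $x$.
\item For every integer $b\ge4$ and every $d$, one can take
$\sigma^2=128/(d\,4^b)$ and $\theta=2$, with no failures. This encoder is a
dithered scalar quantizer followed by a prefix code.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For large $d$, define $\sigma$ by
\[
    \frac d2\ln\Bigl(1+\frac1{d\sigma^2}\Bigr)=bd\ln2-2d^{2/3}.
\]
Put $s^2=\sigma^2+1/d$. Let $p$ and $q$ be the densities of $\cN(x,\sigma^2I)$
and $\cN(0,s^2I)$. At $z=x+\sigma g$ with $g$ standard Gaussian,
\[
    \ln\frac{p(z)}{q(z)}
    =bd\ln2-2d^{2/3}
     +\Bigl(\frac{\norm{x+\sigma g}^2}{2s^2}-\frac{\norm g^2}2\Bigr).
\]
The bracket has mean zero and variance at most $d/2+\sigma^2/s^4\le d$. With
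$T=2^{bd}e^{-d^{2/3}}$, Chebyshev's inequality gives
$\int\min\{p,Tq\}\ge1-d^{-1/3}$.

The parties share $2^{\lfloor bd\rfloor}-1$ independent samples from $q$. The
encoder accepts each sample $z$ independently with probability
$\min\{1,p(z)/(Tq(z))\}$. It sends the first accepted index, or the failure
symbol if there is none. Given success, the chosen sample has density
proportional to $\min\{p,Tq\}$, and hence at most $p/(1-d^{-1/3})$. Each trial
succeeds with probability at least $(1-d^{-1/3})/T$, so the failure probability
is $\exp(-\Omega(e^{d^{2/3}}))$.

(2) The parties share independent $U_i\sim\operatorname{Unif}[0,1)$ and
$\chi_i$, where each $\chi_i$ is the length of a standard Gaussian vector in
$\R^3$. Set
\[
    \Delta_i=2\sigma\chi_i,\qquad
    j_i=\lfloor x_i/\Delta_i+U_i\rfloor,\qquad
    z_i=\Delta_i\bigl(j_i-U_i+\tfrac12\bigr).
\]
Given $\chi_i$, the error $z_i-x_i$ is uniform on
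$[-\sigma\chi_i,\sigma\chi_i]$. A coordinate of a uniform point of $\Sph^2$ is
uniform on $[-1,1]$, so $z\sim\cN(x,\sigma^2I)$.

Since $\E\chi_i^{-2}=1$, the event $\sum_i\chi_i^{-2}\le2d$ has probability at
least $1/2$. Draw the shared randomness conditionally on this event. This gives
$\theta=2$, and by Cauchy--Schwarz,
\[
    \sum_i\abs{j_i}\le d+\frac{\sqrt{2d}}{2\sigma}=d+2^{b-4}d\le2^{b-3}d .
\]
Send the sign of $j_i$, the lowest $b-3$ bits of $\abs{j_i}$, and
$\lfloor\abs{j_i}/2^{b-3}\rfloor$ in unary with a terminating bit. The total
length is at most $d(b-1)+d=db$.
\end{proof}

\subsection{A matrix equation}

\begin{lemma}[Weight update]\label{lem:matrix}
For all $G\succ0$ and $Y\succeq0$ there is $Z\succeq0$ such that
$G'=\exp(\log G+Z)$ satisfies
\begin{align}
    e^ZGe^Z&=G'+Y,\label{eq:matrix}\\
    \tr G'&\le\tr G+\tr Y,\label{eq:trace-growth}\\
    \tr\bigl((G'+Y)(I-e^{-Z})\bigr)&\le\tr Y.\label{eq:noise-cost}
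\end{align}
\end{lemma}

\begin{proof}
The set
\[
    \mathcal K=\{Z\succeq0:\ \tr\exp(\log G+Z)\le\tr G+\tr Y\}
\]
is compact and convex, and it contains $0$. For $Z\in\mathcal K$, put
\[
    S=\exp(\log G+Z)+Y,\qquad
    T=G^{-1/2}\bigl(G^{1/2}SG^{1/2}\bigr)^{1/2}G^{-1/2}.
\]
Then $TGT=S$. Monotonicity of the square root and \eqref{eq:ando} give
$(G^{1/2}SG^{1/2})^{1/2}\succeq G$. Thus $T\succeq I$ and $\log T\succeq0$. By
Golden--Thompson and $2T\preceq I+T^2$,
\[
    \tr\exp(\log G+\log T)\le\tr(GT)\le\tfrac12(\tr G+\tr S)\le\tr G+\tr Y .
\]
So $Z\mapsto\log T$ is a continuous map from $\mathcal K$ to itself. By
Brouwer's theorem it has a fixed point $Z$, which satisfies \eqref{eq:matrix}
and \eqref{eq:trace-growth}. Finally, \eqref{eq:matrix} and Golden--Thompson
give
\[
    \tr\bigl((G'+Y)e^{-Z}\bigr)=\tr(Ge^Z)\ge\tr G',
\]
which is \eqref{eq:noise-cost}.
\end{proof}

To make the choice measurable, we take the lexicographically first fixed point.

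\subsection{The interactive decoder}

Algorithm~\ref{alg:decoder} keeps a private reserve $w$ and a matrix $B$ that
records how much of it is left. The answers depend on the reserve only through
the outputs of $\Draw$.

\begin{algorithm}[H]
\caption{Decoder for adaptive queries}\label{alg:decoder}
\begin{algorithmic}[1]
\Require Observation $z\in\R^d$, noise level $\sigma$, integers $k,R$, parameter
$\beta\in(0,1]$
\State $\lambda\gets\beta^2k/n$,\quad $\Lambda\gets\ln(n+n\beta^{-2})$,\quad
$K\gets2\beta+R(1-e^{-\Lambda/R})$.
\State $w\gets Kz$,\quad $B\gets KI_d$,\quad $V\gets\{0\}$,\quad $G\gets0$,\quad
$c\gets0$.
\Statex
\Procedure{$\Draw$}{$X$}
    \State Sample a fresh $\zeta\sim\cN\bigl(0,K\sigma^2(X-XB^{-1}X)\bigr)$ and
    set $m\gets XB^{-1}w+\zeta$.
    \State $w\gets w-m$,\quad $B\gets B-X$.
    \State \Return $m$.
\EndProcedure
\Statex
\Procedure{$\mathsf{Answer}$}{batch $\mathcal Q$}
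    \State Replace $V$ by $V+\operatorname{span}\mathcal Q$. Let $N$ project
    onto the part orthogonal to the old $V$.
    \State $G\gets G+\lambda N$,\quad $c\gets c+\beta^{-1}\Draw(\beta N)$.
    \label{line:new}
    \State $Y\gets\sum_{y\in\mathcal Q}yy^\top$.
    \State Apply Lemma~\ref{lem:matrix} to $G,Y$ on $V$, and extend $Z,G'$ by
    zero on $V^\perp$.
    \State $c\gets e^{-Z}c+\Draw(I-e^{-Z})$,\quad $G\gets G'$.
    \label{line:update}
    \State \Return $\langle y,c\rangle$ for each $y\in\mathcal Q$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[The reserve is never exhausted]\label{lem:budget}
For every sequence of at most $R$ batches with $k$ unit queries in total, we
have $B\succeq\beta I$ after each call to $\Draw$.
\end{lemma}

\begin{proof}
Let $Z_j$ be the matrix $Z$ of round $j$. At the end of that round we have
$\log G=(\ln\lambda)I+\sum_{i\le j}Z_i$ on $V$. Since $\dim V\le n$,
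\eqref{eq:trace-growth} gives $\tr G\le\lambda n+k$. Hence
\[
    \sum_{i\le j}Z_i\preceq\ln(n+k/\lambda)\,I=\Lambda I .
\]
Let $\alpha_0+\alpha_1s$ be the tangent line of the concave function $1-e^{-s}$
at $s=\Lambda/R$. Both coefficients are nonnegative. Applying the tangent bound
to the eigenvalues of each $Z_i$ gives
\[
    \sum_{i\le j}(I-e^{-Z_i})\preceq(R\alpha_0+\alpha_1\Lambda)I
    =R(1-e^{-\Lambda/R})I .
\]
The projections $N$ are mutually orthogonal, so the calls in
line~\ref{line:new} use at most $\beta I$ in total. The claim follows from the
definition of $K$.
\end{proof}

In particular, $0\preceq X\prec B$ at every call. So $X-XB^{-1}X\succeq0$, and
the algorithm is well defined.

\subsection{Conditional laws and total error}

\begin{proposition}[Error from a Gaussian observation]\label{prop:upper}
Let $x\in\R^d$ and $z\sim\cN(x,\sigma^2I)$. Against every adversary,
Algorithm~\ref{alg:decoder} has average error at most $(1+\beta)K\sigma^2$.
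For $n\ge2$, this is at most $12\,\Gamma(n,R)\sigma^2$ when $\beta=1$. As
$n\to\infty$, it is at most $(1+o(1))\Gamma(n,R)\sigma^2$ when $\beta=1/\ln n$,
uniformly in $R$.
\end{proposition}

\begin{proof}
Let $\mathcal F$ be generated by the adversary's coins and the outputs of
$\Draw$ so far. It determines the queries so far, the matrix $B$, and the next
argument $X$. We claim that, conditionally on $\mathcal F$,
\begin{equation}\label{eq:draw-law}
    w\sim\cN(Bx,K\sigma^2B),\qquad \Draw(X)\sim\cN(Xx,K\sigma^2X).
\end{equation}
The first statement holds initially. If it holds before a call, then $(m,w)$ is
conditionally Gaussian, with $\E m=Xx$ and $\Cov(m)=\Cov(m,w)=K\sigma^2X$. So
$w-m$ is conditionally independent of $m$ and has law
$\cN((B-X)x,K\sigma^2(B-X))$. This proves \eqref{eq:draw-law} by induction.

Put $h=c-x$ and $\Phi=h^\top Gh$, so that initially $\Phi=0$. Before
line~\ref{line:new} we have $Nc=0$ and $GN=0$. After it, $Nh$ is conditionally
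centered with covariance $K\sigma^2N/\beta$. This line therefore raises $\Phi$
by $\lambda K\sigma^2(\tr N)/\beta$ in conditional expectation.

Line~\ref{line:update} replaces $h$ by $h'=e^{-Z}h+\eta$, where $\eta$ is
conditionally centered with covariance $K\sigma^2(I-e^{-Z})$. The total squared
error of the batch is $h'^\top Yh'$. By \eqref{eq:matrix} and
\eqref{eq:noise-cost},
\begin{align*}
    \E\bigl[h'^\top Yh'+h'^\top G'h'\bigm|\mathcal F\bigr]
    &=h^\top Gh+K\sigma^2\tr\bigl((G'+Y)(I-e^{-Z})\bigr)\\
    &\le h^\top Gh+K\sigma^2\tr Y .
\end{align*}
Sum over the rounds. We have $\Phi\ge0$, $\sum\tr Y=k$, and $\sum\tr N\le n$. So
the expected total squared error is at most
$K\sigma^2(k+\lambda n/\beta)=(1+\beta)K\sigma^2k$.

By concavity, $K\le2\beta+(\Lambda/\ln n)\Gamma(n,R)$. For $\beta=1$ we have
$\Lambda\le2\ln n$, and for $\beta=1/\ln n$ we have
$\Lambda=\ln n+O(\ln\ln n)$. Both remaining claims now follow from
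\eqref{eq:Gamma-range}.
\end{proof}

\section{Error forced by nested subspaces}

This section proves the converse.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $b>0$. As $n\to\infty$, uniformly in $d,k,R$,
\[
    \Err_b(d,k,R)\ge(1-o(1))\,\frac{\Gamma(n,R)}{d\,(4^b-1)} .
\]
\end{proposition}

Its proof rests on two lemmas about Fisher information.

\subsection{An inequality for nested subspaces}

Fix integers $r_0>r_1>\dots>r_{L+1}=r\ge3$, and let $\xi\in\R^{r_0}$ have a
$t$-smoothed density $p$. We build subspaces $W_j$ of dimension $r_j$, starting
from $W_0=\R^{r_0}$. Write $P_j$ for the orthogonal projection onto $W_j$. For
$j=0,\dots,L$, let $c_j\in W_j$ be any function of $W_0,\dots,W_j$, and set
\[
    v_j=P_j\xi-c_j .
\]
Given $\xi,W_0,\dots,W_j$, choose $W_{j+1}$ uniformly among the
$r_{j+1}$-dimensional subspaces of $W_j$ that contain $v_j$.

\begin{lemma}[Nested-subspace inequality]\label{lem:nested}
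For every choice of the functions $c_j$,
\[
    \sum_{j=0}^L\E\,\frac{r_j-r_{j+1}}{\norm{v_j}^2}
    \le\frac1{r-2}\left(\frac1t+(r-1)\frac{\J(p)}{r_0}\right).
\]
\end{lemma}

\begin{proof}
We first find the conditional law of $\xi$. Define translates $F_j$ of $W_j$ as
follows. Let $F_0=\R^{r_0}$, let $z_j$ be the unique point of $F_j$ with
$P_jz_j=c_j$, and let $F_{j+1}=z_j+W_{j+1}$. Both $F_j$ and $z_j$ are functions
of $W_0,\dots,W_j$. By induction, $\xi\in F_j$ and $v_j=\xi-z_j$. We claim that,
given $W_0,\dots,W_j$, the vector $\xi$ has a density on $F_j$ proportional to
\begin{equation}\label{eq:posterior}
    f_j(\xi)=p(\xi)\prod_{i<j}\norm{\xi-z_i}^{\,r_i-r_{i+1}} .
\end{equation}

This holds for $j=0$. Assume it for $j$, and condition on $W_0,\dots,W_j$. Then
$v_j\ne0$ almost surely, so we may write $v_j=su$ with $s>0$ and $u$ a unit
vector in $W_j$. The law of $(s,u,W_{j+1})$ is proportional to
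\[
    f_j(z_j+su)\,s^{r_j-1}\dd s\ \pi(\mathrm du,\mathrm dW),
\]
where $\pi$ chooses a uniform $u$ and then a uniform $W\ni u$. The orthogonal
group of $W_j$ acts transitively on such pairs, and $\pi$ is the unique
invariant probability measure on them. Hence $\pi$ is also obtained by choosing
a uniform $W$ and then a uniform unit vector $u\in W$. Lebesgue measure on
$z_j+W$ is proportional to $s^{r_{j+1}-1}\dd s\dd u$. So, given $W_{j+1}=W$, the
density of $\xi$ is proportional to $f_j\,s^{r_j-r_{j+1}}=f_{j+1}$. This proves
the claim.

Now condition on all the subspaces. Write $f=f_{L+1}$ and $P=P_{L+1}$, and let
$\nabla$ and $\Delta$ act along the $r$-dimensional space $F_{L+1}$. For
$\xi\ne z_j$,
\[
    \Delta\ln\norm{\xi-z_j}
    =\frac r{\norm{\xi-z_j}^2}-\frac{2\norm{P(\xi-z_j)}^2}{\norm{\xi-z_j}^4}
    \ge\frac{r-2}{\norm{\xi-z_j}^2}.
\]
With $H$ as in \eqref{eq:score}, it follows that away from the points $z_j$,
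\[
    \frac{\Delta f}{f}=\norm{\nabla\ln f}^2+\Delta\ln f
    \ge-\tr(PH(\xi))+(r-2)\sum_{j=0}^L\frac{r_j-r_{j+1}}{\norm{\xi-z_j}^2}.
\]
Multiply by $f$ and integrate over $F_{L+1}$, omitting balls of radius $\delta$
around those $z_j$ that lie in it. The exponents in \eqref{eq:posterior} are at
least $1$, so $\nabla f$ is bounded, and it decays rapidly. By the divergence
theorem, the integral of $\Delta f$ is $O(\delta^{r-1})$. Let $\delta\to0$,
using monotone convergence and the boundedness of $H$. Normalizing $f$ and
averaging over the subspaces gives
\begin{equation}\label{eq:stein}
    (r-2)\sum_{j=0}^L\E\,\frac{r_j-r_{j+1}}{\norm{v_j}^2}\le\E\tr(PH(\xi)).
\end{equation}

It remains to account for the dependence of $P$ on $\xi$. With
$u=v_j/\norm{v_j}$, symmetry gives
\[
    \E[P_{j+1}\mid\xi,W_0,\dots,W_j]
    =uu^\top+\frac{r_{j+1}-1}{r_j-1}(P_j-uu^\top)
    \succeq\frac{r_{j+1}-1}{r_j-1}P_j .
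\]
Iterating, we get $\E[P\mid\xi]\succeq\frac{r-1}{r_0}I$. Since
$I/t-H(\xi)\succeq0$, \eqref{eq:fisher} yields
\[
    \E\tr(PH)=\frac rt-\E\tr\Bigl(P\Bigl(\frac It-H\Bigr)\Bigr)
    \le\frac rt-\frac{r-1}{r_0}\Bigl(\frac{r_0}t-\J(p)\Bigr)
    =\frac1t+(r-1)\frac{\J(p)}{r_0}.
\]
Substituting into \eqref{eq:stein} finishes the proof.
\end{proof}

\subsection{Fisher information after a random projection}

\begin{lemma}[Projected posterior]\label{lem:projection}
Fix $b,t>0$. Let $x$ be uniform on $\Sph^{d-1}$, and let $M=M(x)$ take at most
$2^{bd}$ values. Let $A\in\R^{r_0\times d}$ and $g\in\R^{r_0}$ have standard
Gaussian entries, independent of each other and of $x$. Let $p_{M,A}$ be the
density of $\xi=Ax+\sqrt t\,g$ given $(M,A)$. If $d\to\infty$ and $r_0/d\to0$,
then, uniformly over the maps $M$,
\[
    \frac1{r_0}\,\E\,\J(p_{M,A})\le4^b+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: side information.}
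Let $g'_1,g'_2,\dots$ be fresh standard Gaussian vectors in $\R^d$. Let $S_\ell$
consist of all rows of $A$ but the first, all entries of $\xi$ but the first,
and $x+g'_1,\dots,x+g'_\ell$. Put $C_\ell=\Cov(x\mid M,S_\ell)$, so that
$\tr C_\ell\le1$. Given $(M,S_\ell)$, the best affine estimate of $x$ from
$x+g'_{\ell+1}$ has mean-squared error
\[
    \tr C_\ell-\tr\bigl(C_\ell^2(I+C_\ell)^{-1}\bigr)
    \le\tr C_\ell-\tfrac12\tr C_\ell^2 .
\]
Hence $\E\tr C_{\ell+1}\le\E\tr C_\ell-\frac12\E\tr C_\ell^2$, and some
$\ell\le\sqrt d$ has $\E\tr C_\ell^2\le2/\sqrt d$. Fix this $\ell$ and write
\[
    S=S_\ell,\qquad C=C_\ell,\qquad \mu=\E[x\mid M,S],\qquad
    s=\tr C,\qquad q=\tr C^2 .
\]

Let $A_1$ be the first row of $A$, which is independent of $(x,S)$. Let $\nu$ be
the law of $\langle A_1,x-\mu\rangle$ given $(M,S,A_1)$, and let $\phi_t$ be the
$\cN(0,t)$ density. By \eqref{eq:fisher}, the symmetry of the rows, and Jensen's
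inequality,
\begin{equation}\label{eq:one-row}
    \frac{\E\,\J(p_{M,A})}{r_0}
    =\frac1t\,\E\bigl(\E[g_1\mid M,A,\xi]\bigr)^2
    \le\frac1t\,\E\bigl(\E[g_1\mid M,S,A_1,\xi_1]\bigr)^2
    =\E\,\J(\nu*\phi_t).
\end{equation}

\emph{Step 2: $\nu$ is close to $\cN(0,s)$.}
Condition on $(M,S)$, and let $x,x'$ be independent samples from the posterior.
Since $\norm x=1$, we have $s=1-\norm\mu^2$ and
$\norm{x-\mu}^2-s=-2\langle x-\mu,\mu\rangle$. Also
$\mu^\top C\mu\le\sqrt q$ and $\E\langle x-\mu,x'-\mu\rangle^2=q\le1$. Therefore
\[
    \E\abs[\big]{\norm{x-\mu}^2-s}\le2q^{1/4},\qquad
    \E\abs[\big]{\norm{x-x'}^2-2s}\le6q^{1/4}.
\]
Averaging over $A_1$, the characteristic function $\widehat\nu$ satisfies
\begin{align*}
    \E\abs[\big]{\widehat\nu(\omega)-e^{-s\omega^2/2}}^2
    &=\E e^{-\omega^2\norm{x-x'}^2/2}
      -2e^{-s\omega^2/2}\,\E e^{-\omega^2\norm{x-\mu}^2/2}+e^{-s\omega^2}\\
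    &\le5\omega^2q^{1/4}.
\end{align*}
Define
$\delta(\nu,s)=\int\abs{\widehat\nu(\omega)-e^{-s\omega^2/2}}^2
e^{-\omega^2}\dd\omega$. Removing the conditioning gives
$\E\,\delta(\nu,s)=O(d^{-1/8})$.

\emph{Step 3: continuity of Fisher information.}
We claim that $\J(\nu_i*\phi_t)-1/(s_i+t)\to0$ for all deterministic sequences
with $s_i\in[0,1]$ and $\delta(\nu_i,s_i)\to0$. Passing to a subsequence, we may
assume that $s_i\to s_*$ and that
$\widehat\nu_i(\omega)\to e^{-s_*\omega^2/2}$ for almost every $\omega$. By
Fourier inversion, $\nu_i*\psi\to\cN(0,s_*)*\psi$ pointwise for every Schwartz
function $\psi$. Cauchy--Schwarz gives
\[
    \frac{(\nu_i*\phi_t')^2}{\nu_i*\phi_t}\le\nu_i*\frac{(\phi_t')^2}{\phi_t}.
\]
Both sides converge pointwise. The right side and its limit both have integral
$1/t$. By generalized dominated convergence, the integral of the left side tends
to $\J(\phi_{s_*+t})=1/(s_*+t)$, which proves the claim. Since
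$\J(\nu*\phi_t)\le1/t$ always, the claim and Step 2 imply
\begin{equation}\label{eq:fisher-s}
    \E\,\J(\nu*\phi_t)\le\E\,\frac1{s+t}+o(1).
\end{equation}

\emph{Step 4: $s$ is rarely much smaller than $4^{-b}$.}
Fix $0<s_1<s_2<4^{-b}$. View $\mu$ as a function of $(M(x),S)$, and let $E$ be
the event $\norm{x-\mu}^2\le s_2$. A ball of radius $\sqrt{s_2}$ covers at most
a fraction $s_2^{(d-1)/2}$ of $\Sph^{d-1}$, because surface area is monotone
under inclusion of convex bodies. So if $x$ and $S$ were independent, a union
bound over the values of $M$ would give $E$ probability at most
$2^{bd}s_2^{(d-1)/2}=e^{-\Omega(d)}$.

Comparing the law of $S$ given $x$ with its law when $x$ is replaced by $0$
gives $I(x;S)\le r_0/(2t)+\ell/2=o(d)$. Data processing for relative entropy
therefore yields
\[
    \Pr[E]\le\frac{I(x;S)+\ln2}{\Omega(d)}=o(1).
\]
When $s\le s_1$, Markov's inequality gives $\Pr[E\mid M,S]\ge1-s_1/s_2$. Hence
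$\Pr[s\le s_1]=o(1)$ and $\E(s+t)^{-1}\le1/s_1+o(1)$. Combine this with
\eqref{eq:one-row} and \eqref{eq:fisher-s}, and let $s_1\uparrow4^{-b}$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\eps\in(0,1/2)$ and $t>0$. In this proof, $o(1)$ terms tend to zero as
$n\to\infty$ at a rate depending only on $b,\eps,t$.

\emph{Parameters.}
Set
\[
    L=\min\{R,\lceil\eps^{-1}\ln n\rceil\},\qquad
    \rho=n^{(1-\eps)/L},\qquad \gamma=1-1/\rho .
\]
For large $n$ we have $\gamma\ge\gamma_0:=1-e^{-\eps/4}$. Moreover,
\begin{equation}\label{eq:Lgamma}
    L\gamma\ge(1-\eps)\Gamma(n,L)\ge(1-\eps)^2\,\Gamma(n,R).
\end{equation}
The first inequality is concavity. The second is immediate if $L=R$. Otherwise
$L\ge\eps^{-1}\ln n$, so $\Gamma(n,L)\ge(1-\eps)\ln n$ and
\eqref{eq:Gamma-range} applies.

Let $r_{L+1}=r=\lceil\ln n\rceil$, let $r_j=\lceil\rho\,r_{j+1}\rceil$ for
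$j=L,\dots,1$, and let $r_0=r\,r_1$. Then $1-r_{j+1}/r_j\ge\gamma$ for
$1\le j\le L$, and $r_1\le(r+L)n^{1-\eps}$. In particular, $r_0=o(d)$ and
$Lr_1=o(k)$.

\emph{The adversary.}
The input $x$ is uniform on $\Sph^{d-1}$. The adversary draws a standard
Gaussian matrix $A\in\R^{r_0\times d}$ and independent vectors
$\zeta_j\sim\cN(0,\tau_jI_{r_0})$, where
\[
    \tau_0=2t,\qquad \tau_1=\dots=\tau_L=2tL .
\]
It starts from $W_0=\R^{r_0}$ and $\widehat c_0=0$. For $j=0,\dots,L$ it takes
the following two steps.
\begin{enumerate}
\item If $j\ge1$, it takes an orthonormal basis $u_1,\dots,u_{r_j}$ of $W_j$
that depends only on $W_j$. Batch $j$ contains $N_j=\lfloor k/(Lr_j)\rfloor$
copies of each query $A^\top u_i/\norm{A^\top u_i}$. The adversary clips the
answers to $[-1,1]$, lets $\bar a_i$ be their mean over the copies of query $i$,
and sets
\[
    \widehat c_j=\sum_{i=1}^{r_j}\norm{A^\top u_i}\,\bar a_i\,u_i .
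\]
\item It sets $v_j=P_j(Ax+\zeta_j)-\widehat c_j$. It chooses $W_{j+1}$ uniformly
among the $r_{j+1}$-dimensional subspaces of $W_j$ that contain $v_j$.
\end{enumerate}
The last batch is padded with a fixed unit vector to make $k$ queries in all.
This strategy uses $L\le R$ rounds and does not depend on the scheme. We may
therefore condition on the scheme's randomness and assume that it is
deterministic, with message $M=M(x)$. Let $\mathcal E$ be its average error on
this random input.

\emph{Relating $v_j$ to the error.}
For $j\ge1$, put $D_j=\E\norm{P_jAx-\widehat c_j}^2/r_j$, and let $\bar D$ be
the mean of $D_1,\dots,D_L$. The noise $\zeta_j$ is independent of
$(x,A,W_j,\widehat c_j)$, so
\begin{equation}\label{eq:v-norms}
    \E\norm{v_0}^2=r_0(1+2t),\qquad
    \E\norm{v_j}^2=r_j(D_j+2tL)\quad(1\le j\le L).
\end{equation}
Let $E_j\le4N_jr_j$ be the total squared error of the clipped answers in batch
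$j$, without the padding. Clipping does not increase errors, so
$\sum_j\E E_j\le k\mathcal E$. By convexity,
$\norm{P_jAx-\widehat c_j}^2\le\norm A^2E_j/N_j$.

Put $\kappa=(\sqrt d+\sqrt{r_0}+d^{1/4})^2=(1+o(1))d$. The standard bound
$\Pr[\norm A>\sqrt d+\sqrt{r_0}+h]\le e^{-h^2/2}$ for $h\ge0$ gives
$\E(\norm A^2-\kappa)_+=o(1)$. Thus
$D_j\le\kappa\,\E E_j/(N_jr_j)+o(1)$. Since
$N_jr_j\ge k/L-r_1=(1-o(1))k/L$, we obtain
\begin{equation}\label{eq:D-vs-E}
    \bar D\le(1+o(1))\,d\,\mathcal E+o(1).
\end{equation}

\emph{Applying the two lemmas.}
We have $\sum_{j=0}^L1/\tau_j=1/t$. The weighted mean
$\bar\zeta=t\sum_j\zeta_j/\tau_j$ therefore has law $\cN(0,tI)$. It is
uncorrelated with the differences $\zeta_j-\bar\zeta$, and hence independent of
them. Set
\[
    \xi=Ax+\bar\zeta,\qquad c_j=\widehat c_j-P_j(\zeta_j-\bar\zeta),
\]
so that $v_j=P_j\xi-c_j$. Condition on $M$, $A$, and all the differences. Then
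$\xi$ has the $t$-smoothed density $p_{M,A}$. The answers in batch $j$ depend
only on $M$ and the queries so far, so $c_j$ is a function of $W_0,\dots,W_j$.
Thus Lemma~\ref{lem:nested} applies. Averaging over the conditioning, and using
Lemma~\ref{lem:projection} and $r\to\infty$, gives
\[
    \sum_{j=0}^L\E\,\frac{r_j-r_{j+1}}{\norm{v_j}^2}\le4^b+o(1).
\]
By Jensen's inequality and \eqref{eq:v-norms}, the left side is at least
\[
    \frac{1-1/r}{1+2t}+\sum_{j=1}^L\frac{\gamma}{D_j+2tL}
    \ge1-2t-o(1)+\frac{L\gamma}{\bar D+2tL}.
\]
Rearranging, we find
\[
    \bar D\ge L\gamma\left(\frac1{4^b-1+2t}-\frac{2t}{\gamma_0}-o(1)\right).
\]
Take $t$ small enough that the bracket has a positive limit. Then
\eqref{eq:Lgamma}, \eqref{eq:D-vs-E}, and $\Gamma(n,R)\ge1/2$ give
\[
    \frac{d\,\mathcal E}{\Gamma(n,R)}
    \ge(1-\eps)^2\left(\frac1{4^b-1+2t}-\frac{2t}{\gamma_0}\right)-o(1),
\]
uniformly over schemes. The worst-case error is at least the error on a random
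input. Letting $t\to0$ and then $\eps\to0$ completes the proof.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, use the
encoder of Lemma~\ref{lem:encoder}(1). On failure, the decoder answers $0$ to
every query, with squared error at most $1$. Otherwise it runs
Algorithm~\ref{alg:decoder} on $z$ with $\beta=1/\ln n$.

Fix $x$ and an adversary. On success, the interaction depends on the message and
the shared randomness only through $z$. So the conditional average error is a
nonnegative function of $z$. Lemma~\ref{lem:encoder} and
Proposition~\ref{prop:upper} bound the average error by
\[
    (1+o(1))\,\theta\,\Gamma(n,R)\,\sigma^2+o(1/d).
\]
Since $d\ge n\to\infty$ and $\Gamma(n,R)\ge1/2$, this equals
$(1+o(1))\Gamma(n,R)/(d(4^b-1))$.
\end{proof}

\begin{corollary}[Dithered scalar encoder]\label{cor:dither}
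There is an absolute constant $C$ with the following property. For every integer
$b\ge4$, all $d,k\ge2$, and all $1\le R\le k$, the encoder of
Lemma~\ref{lem:encoder}(2) and Algorithm~\ref{alg:decoder} with $\beta=1$ have
worst-case average error at most
\[
    \frac{C\,\Gamma(n,R)}{d\,4^b}\le\frac{C\ln\min\{k,d\}}{d\,4^b}.
\]
\end{corollary}

\begin{proof}
Repeat the preceding argument with $\theta=2$, $\sigma^2=128/(d\,4^b)$, and the
bound $12\,\Gamma(n,R)\sigma^2$ of Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}[Gaussian observation]\label{cor:gaussian}
Suppose that $x$ ranges over $\R^d$ and that the decoder receives
$z\sim\cN(x,\sigma^2I)$, with $\sigma$ known, in place of a message. As
$n\to\infty$, the minimax average error for $k$ unit queries in $R$ rounds is
$(1+o(1))\,\Gamma(n,R)\,\sigma^2$, uniformly in $d,k,R,\sigma$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. By scaling, the minimax
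error equals $\Gamma^*\sigma^2$, where $\Gamma^*$ depends only on $d,k,R$. Any
decoder for this model can be combined with Lemma~\ref{lem:encoder}(1) at $b=1$,
as in the proof of Theorem~\ref{thm:main}. This gives
\[
    \Err_1(d,k,R)\le(1+o(1))\,\frac{\Gamma^*}{3d}+o(1/d).
\]
Proposition~\ref{prop:lower} now forces $\Gamma^*\ge(1-o(1))\Gamma(n,R)$.
\end{proof}

\end{document}
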